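\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{innercond}{Condition}
\newenvironment{condition}[1]
  {\renewcommand\theinnercond{#1}\innercond}
  {\endinnercond}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toD}{\overset{\mathcal D}{\to}}
\newcommand{\toP}{\overset{\Prob}{\to}}

\title{A direct proof of the limit theorem for kernel-based tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fern\'andez and Rivera gave three conditions under which random linear functionals on a reproducing kernel Hilbert space converge in distribution to a Gaussian functional, so that the associated kernel test-statistic converges to a weighted sum of chi-squared variables. We prove their theorem at full strength in about a page, starting from the definition of convergence in distribution. The functionals are projected and perturbed by Gaussian noise in a single step. The resulting densities converge pointwise, and Fatou's lemma completes the argument. The proof involves no change of basis and no compactness argument for probability measures. It does not use the Cram\'er--Wold device, L\'evy's continuity theorem, the portmanteau theorem or Billingsley's approximation theorem.
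\end{abstract}

\section{Introduction}

This note simplifies the proof of the main theorem of Fern\'andez and Rivera \cite[Theorem~1]{FR}, whose setting is as follows. For each weight function $\omega$ in a separable reproducing kernel Hilbert space (RKHS) $\Hs$, a statistic $S_n(\omega)$ is computed from the data, and it depends linearly on $\omega$. A kernel test rejects the null hypothesis for large values of
\[
\Psi_n=\sup_{\omega\in\Hs:\|\omega\|=1}S_n(\omega)^2.
\]
For example, if $S_n(\omega)$ is the scaled difference between the averages of $\omega$ over two samples, then $\Psi_n$ is a multiple of the squared maximum mean discrepancy \cite{Gretton}. The theorem says that if each $S_n(\omega)$ is asymptotically centred normal, and a trace condition and a tail condition hold, then $S_n$ has a Gaussian limit and $\Psi_n$ converges in distribution to a series $\sum_j\lambda_jZ_j^2$.

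We know of three earlier routes to this result.
\begin{itemize}
\item[i)] The proof in \cite{FR} truncates $S_n$ in the eigenbasis of the limiting covariance. The truncations converge by the Cram\'er--Wold device, and Billingsley's approximation theorem \cite[Theorem~3.2]{Billingsley} removes the truncation. Since the tail condition is assumed for a possibly different basis, a change-of-basis result is also needed \cite[Appendix~A]{FR}.
\item[ii)] Once the limit has been constructed, one can appeal to the classical criterion for weak convergence in Hilbert space \cite[Theorem~1.8.4]{VW}. That criterion is proved by establishing tightness, extracting limit points by Prokhorov's theorem, and identifying them through their one-dimensional marginals.
\item[iii)] The shortest of the three is to run argument i) in the basis supplied by the tail condition. Projection followed by the Cram\'er--Wold device is a standard scheme; see for instance \cite[Section~3]{DSW}. The device rests on L\'evy's continuity theorem in $\R^d$, which has short proofs by Gaussian smoothing; see Pollard \cite[Chapter~III]{Pollard} and D\"obler \cite{Dobler}.
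\end{itemize}

Written out in full, route iii) introduces and removes an approximation twice. Noise is added and removed to prove that the projections converge in distribution. The projection is then removed by a second limiting argument, which relies on the portmanteau theorem.

Our observation is that the intermediate statement, convergence in distribution of the projections, is not needed. As long as the noise is present, the projections have densities that converge pointwise, so Fatou's lemma applies to \emph{every} non-negative Borel function. In particular it applies to the infimum of a continuous test function over small balls, and this infimum absorbs the noise and the projection error together. One approximation and one chain of inequalities then give the theorem.

The ingredients are classical. Gaussian smoothing is taken from the proofs of L\'evy's theorem just cited, which together with route iii) are the closest earlier work. Approximating a test function $f$ from below and then passing to $1-f$ is familiar from proofs of the portmanteau theorem. Our contribution is the shortcut obtained by combining them. If the Cram\'er--Wold device and Billingsley's theorem are counted as free, route iii) also takes only a few lines. The simplification we claim is that two short steps replace both theorems and the results behind them. Apart from elementary integration theory, Hilbert space geometry and the Gaussian characteristic function, we use only the following spectral theorem, which is needed to state the result: a self-adjoint Hilbert--Schmidt operator on a separable Hilbert space has an orthonormal basis of eigenvectors \cite[Chapter~VI]{RS}.

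Section~\ref{sec:main} contains the theorem and its complete proof. Section~\ref{sec:boot} and Appendix~\ref{sec:aux} contain two by-products, on which that proof does not depend.

Throughout, $X_n\toD X$ means that $\E f(X_n)\to\E f(X)$ for every bounded continuous real function $f$, and $\toP$ stands for convergence in probability. We write $\ii$ for the imaginary unit and $a^+=\max\{a,0\}$.

\section{Limit distribution of kernelised linear test-statistics}\label{sec:main}

Let $\Hs$ be a separable RKHS of real functions on a set $\mathcal X$, and let $K_x\in\Hs$ represent evaluation at $x$, so that $\omega(x)=\ip{\omega}{K_x}$. Following \cite{FR}, a \emph{bounded linear test-statistic} is a Borel random element $S_n$ of the dual space $\Hs^\star$. We identify $\Hs^\star$ with $\Hs$ through the Riesz isometry. Thus $S_n(\omega)=\ip{S_n}{\omega}$ and $\Psi_n=\|S_n\|^2$, and convergence in distribution refers to the norm topology. The three hypotheses of \cite{FR} read as follows.

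\begin{condition}{$G_0$}\label{G0}
There is a continuous symmetric bilinear form $\sigma$ on $\Hs$ such that $S_n(\omega)\toD N(0,\sigma(\omega,\omega))$ for each $\omega\in\Hs$.
\end{condition}

In \cite{FR} this is written for $\omega=w_1+\dots+w_m$, which is equivalent by bilinearity. Symmetry of the covariance $\sigma$ is understood there, and is used in \cite[Proposition~4]{FR}. The covariance operator is defined by $(T_\sigma\omega)(x)=\sigma(\omega,K_x)$.

\begin{condition}{$G_1$}\label{G1}
There is an orthonormal basis $(u_j)$ of $\Hs$ with $\sum_j\sigma(u_j,u_j)<\infty$.
\end{condition}

\begin{condition}{$G_2$}\label{G2}
There is an orthonormal basis $(\psi_j)$ of $\Hs$ such that the orthogonal projections $P_k$ onto $V_k=\operatorname{span}\{\psi_j:j\le k\}$ satisfy
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\Prob\big(\|S_n-P_kS_n\|^2\ge\varepsilon\big)=0\qquad\text{for every }\varepsilon>0.
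\]
\end{condition}

The two bases need not be related to each other or to $T_\sigma$. The form $\sigma$ may be degenerate, and $S_n$ need not have any moments. If $\Hs$ is finite-dimensional, then $V_k=\Hs$ for large $k$.

\begin{theorem}[Fern\'andez and Rivera]\label{thm:main}
Assume Conditions \ref{G0}, \ref{G1} and \ref{G2}. Then $\Hs$ has an orthonormal basis $(\phi_j)$ of eigenvectors of $T_\sigma$, with eigenvalues $\lambda_j\ge0$. For any such basis and independent standard normal variables $(Z_j)$, the series
\[
S=\sum_j\sqrt{\lambda_j}\,Z_j\phi_j
\]
converges in norm almost surely, and
\[
S_n\toD S,\qquad \Psi_n\toD\sum_j\lambda_jZ_j^2.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the limit.}
By the Riesz theorem, $\sigma(\omega,\omega')=\ip{T\omega}{\omega'}$ for a bounded self-adjoint operator $T$, and taking $\omega'=K_x$ shows that $T=T_\sigma$. The form $\sigma$ is non-negative, so the Cauchy--Schwarz inequality and Condition~\ref{G1} give $\sum_{j,l}\sigma(u_j,u_l)^2\le(\sum_j\sigma(u_j,u_j))^2<\infty$. Thus $T$ is Hilbert--Schmidt, it has an orthonormal eigenbasis $(\phi_j)$ with eigenvalues $\lambda_j\ge0$, and
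\[
\sigma(\omega,\omega)=\sum_j\lambda_j\ip{\phi_j}{\omega}^2.
\]
Summing over $\omega=u_1,u_2,\dots$ gives $\sum_j\lambda_j<\infty$. Hence $\sum_j\lambda_jZ_j^2$ has finite mean and is almost surely finite. When it is finite, the orthogonal series $S$ converges and $\|S\|^2=\sum_j\lambda_jZ_j^2$. By independence and bounded convergence, $\E e^{\ii\ip{S}{\omega}}=e^{-\sigma(\omega,\omega)/2}$. As sine and cosine are bounded and continuous, Condition~\ref{G0} gives
\begin{equation}\label{eq:cf}
\E e^{\ii\ip{S_n}{\omega}}\to\E e^{\ii\ip{S}{\omega}}\qquad\text{for every }\omega\in\Hs.
\end{equation}

\paragraph{Step 2: one approximation.}
Let $g$ be a standard Gaussian vector of the Euclidean space $V_k$, independent of $(S,S_1,S_2,\dots)$, and put
\[
Y_n=P_kS_n+g/k,\qquad Y=P_kS+g/k.
\]
We have $\E\|g/k\|^2\le1/k$, and $P_kS\to S$ almost surely as $k\to\infty$. Given $\varepsilon>0$, these two facts, Condition~\ref{G2} and the triangle inequality allow us to fix $k$ so large that
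\begin{equation}\label{eq:close}
\limsup_{n\to\infty}\Prob(\|Y_n-S_n\|>\varepsilon)\le\varepsilon
\qquad\text{and}\qquad
\Prob(\|Y-S\|>\varepsilon)\le\varepsilon.
\end{equation}
The vector $g/k$ has Lebesgue density $c\,e^{-k^2\|v\|^2/2}$ on $V_k$, where $c$ is a normalising constant, and $\E e^{\ii\ip{x}{g}}=e^{-\|P_kx\|^2/2}$ for $x\in\Hs$. By Fubini's theorem, $Y_n$ therefore has the density
\begin{equation}\label{eq:density}
p_n(v)=c\,\E e^{-k^2\|P_kS_n-v\|^2/2}=c\,\E e^{\ii\ip{S_n-v}{kg}},\qquad v\in V_k.
\end{equation}
The same formula with $S$ in place of $S_n$ gives a density $p$ of $Y$. Condition on $g$ in the last expectation and apply \eqref{eq:cf} with $\omega=kg$. Bounded convergence then yields $p_n(v)\to p(v)$ for every $v\in V_k$.

\paragraph{Step 3: Fatou's lemma.}
Let $f:\Hs\to[0,1]$ be continuous, and set $f_r(x)=\inf_{\|h\|\le r}f(x+h)$. As an infimum of continuous functions, $f_r$ is upper semicontinuous and hence Borel. Also,
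\begin{equation}\label{eq:sandwich}
f(x)\ge f_\varepsilon(y)\ge f_{2\varepsilon}(x)\qquad\text{whenever }\|x-y\|\le\varepsilon.
\end{equation}
Using \eqref{eq:close} and \eqref{eq:sandwich} for the outer inequalities, and Fatou's lemma for the middle one, we obtain
\[
\liminf_{n\to\infty}\E f(S_n)
\;\ge\;\liminf_{n\to\infty}\int_{V_k}f_\varepsilon\,p_n\,dv-\varepsilon
\;\ge\;\int_{V_k}f_\varepsilon\,p\,dv-\varepsilon
\;\ge\;\E f_{2\varepsilon}(S)-2\varepsilon.
\]
The two ends do not involve $k$. As $\varepsilon\downarrow0$ we have $f_{2\varepsilon}\uparrow f$ by continuity of $f$, so $\liminf_n\E f(S_n)\ge\E f(S)$. The same inequality for $1-f$ shows that $\E f(S_n)\to\E f(S)$. After an affine rescaling this covers all bounded continuous $f$, that is, $S_n\toD S$. Taking $f$ to be a function of $\|x\|^2$ gives $\Psi_n\toD\|S\|^2=\sum_j\lambda_jZ_j^2$. \qed

\section{Application to wild bootstrap resampling}\label{sec:boot}

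The tests in \cite{FR} are calibrated by applying Theorem~\ref{thm:main}, conditionally on the data, to resampled statistics $S_n^W$. The same three steps cover this use, even when the conditional limits hold only in probability. Let $\E_D$ and $\Prob_D$ denote conditional expectation and probability given the data at stage $n$.

\begin{proposition}
Let $\sigma$ be a continuous, symmetric, non-negative bilinear form satisfying Condition~\ref{G1}, and let $S$ be the corresponding Gaussian series. Suppose that the bounded linear test-statistics $S_n^W$ satisfy Condition~\ref{G2} under the unconditional probability, and that
\[
\E_D\,e^{\ii S_n^W(\omega)}\toP e^{-\sigma(\omega,\omega)/2}\qquad\text{for every }\omega\in\Hs.
\]
Then $\E_Df(S_n^W)\toP\E f(S)$ for every bounded continuous $f:\Hs\to\R$.
\end{proposition}

If Condition~\ref{G2} holds almost surely with $\Prob_D$ in place of $\Prob$, then it holds unconditionally, by the reverse Fatou lemma and bounded convergence.

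\begin{proof}
Repeat Step 2 for $S_n^W$, with $g$ independent of the data and the statistics jointly. Compute $\E_D$ from a regular conditional law of $S_n^W$, which exists because $\Hs$ is complete and separable. The conditional density $p_n$ of $Y_n$ is given by \eqref{eq:density} with $\E_D$ in place of $\E$. Fubini's theorem and bounded convergence give $\E|p_n(v)-p(v)|\to0$ for each $v$. Since $(p-p_n)^+\le p$, dominated convergence gives $\E\int_{V_k}(p-p_n)^+dv\to0$.

For continuous $f:\Hs\to[0,1]$, \eqref{eq:sandwich} and the second bound in \eqref{eq:close} yield
\[
\E_Df(S_n^W)\ge\E f_{2\varepsilon}(S)-\varepsilon-\int_{V_k}(p-p_n)^+dv-\Prob_D(\|Y_n-S_n^W\|>\varepsilon).
\]
By the first bound in \eqref{eq:close},
\[
\limsup_{n\to\infty}\E\Big[\big(\E f(S)-\E_Df(S_n^W)\big)^+\Big]\le\E f(S)-\E f_{2\varepsilon}(S)+2\varepsilon.
\]
Letting $\varepsilon\downarrow0$, and doing the same for $1-f$, shows that $\E_Df(S_n^W)\to\E f(S)$ in mean, and hence in probability.
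\end{proof}

\section{Conclusion}

The limit theorem of Fern\'andez and Rivera can be proved without quoting any theorem on weak convergence. Each hypothesis has one role. Condition~\ref{G1} makes the Gaussian series converge, Condition~\ref{G2} keeps $S_n$ close to its noisy projection, and Condition~\ref{G0} makes the density of that noisy projection converge. Fatou's lemma joins the three.

\appendix
\section{An auxiliary result}\label{sec:aux}

The Gaussian identity behind \eqref{eq:density} also shows that one hypothesis of Theorem~\ref{thm:main} can be dropped. The computation is the Gaussian averaging argument familiar from proofs of the Minlos--Sazonov theorem.

\begin{proposition}
Conditions \ref{G0} and \ref{G2} imply Condition \ref{G1}.
\end{proposition}

\begin{proof}
We may assume that $\Hs$ is infinite-dimensional. Choose $k$ such that $\Prob(\|S_n-P_kS_n\|^2\ge1)\le1/2$ for all large $n$. For $m>k$, let $g$ be a standard Gaussian vector of $U=\operatorname{span}\{\psi_{k+1},\dots,\psi_m\}$, independent of $(S_n)$. For all large $n$,
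\[
\E e^{\ii\ip{S_n}{g}}=\E e^{-\|(P_m-P_k)S_n\|^2/2}\ge\tfrac12e^{-1/2}.
\]
By Condition~\ref{G0} and bounded convergence, the left-hand side tends to
\[
\E e^{-\sigma(g,g)/2}=\prod_j(1+\mu_j)^{-1/2}\le\Big(1+\sum_j\mu_j\Big)^{-1/2},
\]
where the $\mu_j\ge0$ are the eigenvalues of the form $\sigma$ restricted to $U$. Hence
\[
\sum_{j=k+1}^m\sigma(\psi_j,\psi_j)=\sum_j\mu_j\le4e-1
\]
for every $m>k$, and Condition~\ref{G1} holds with the basis $(\psi_j)$.
\end{proof}

\end{document}
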